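# A Short Convergence Proof for the Extended Newton Method for $\ell_2$-Regularized Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method NSLR of Wang, Xiu and Zhou solves logistic regression under a sparsity constraint. We give a short, self-contained proof of its convergence theorem, for a larger range of the parameter $\tau$. The proof compares each iterate with the exact minimizer on the selected index set and shows that these minimizers are eventually constant. Convergence of the whole sequence, support identification and the rate all follow from this fact. Two clauses of the theorem are false as printed: one equality of supports must be an inclusion, and the quadratic rate needs an Armijo constant below $1/2$. We prove the corrected theorem, with the original rate constant, and show by an example that both corrections are necessary.

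## 1. Introduction

Logistic regression fits a classifier $z\in\mathbb R^p$ to samples $x_i\in\mathbb R^p$ with labels $y_i\in\{0,1\}$ by minimizing the loss

$$\ell(z):=\frac1n\sum_{i=1}^n\Big(\ln\big(1+e^{\langle x_i,z\rangle}\big)-y_i\langle x_i,z\rangle\Big).$$

When features outnumber samples, it is common to require that $z$ use only a few of them.

### 1.1 Sparse logistic regression

Given $\lambda>0$ and an integer $1\le s\le p$, consider the model of Bahmani, Raj and Boufounos [2],

$$\min\ f(z):=\ell(z)+(\lambda/2)\|z\|^2,\quad\text{s.t.}\quad\|z\|_0\le s.\tag{1.1}$$

Wang, Xiu and Zhou [1] proposed the method NSLR for (1.1). It selects the indices $\alpha_k$ of the $s$ largest entries in magnitude of $z^k-\tau\nabla f(z^k)$ and computes a Newton direction for that selection. It then backtracks by a factor $c\in(0,1)$, with Armijo constant $\mu=1/2$.

Let $L$ and $M$ be the Lipschitz constants of $\nabla f$ and $\nabla^2f$. The main result [1, Theorem 3.4] assumes

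$$0<\tau<\overline\tau:=\min\{2\lambda/L^2,\ c\lambda^2/(4L^3)\}=c\lambda^2/(4L^3)$$

and makes three assertions.

- **(A)** The whole sequence converges to a $\tau$-stationary point $z^*$, which is a local minimizer of (1.1).
- **(B)** For large $k$, $\operatorname{supp}(z^*)=\operatorname{supp}(z^k)=\alpha_k$ if $\|z^*\|_0=s$, and $\operatorname{supp}(z^*)=\operatorname{supp}(z^k)\cap\alpha_k$ if $\|z^*\|_0<s$.
- **(C)** For large $k$,
$$\|z^{k+1}-z^*\|\le\frac{M}{2\lambda}\|z^k-z^*\|^2.\tag{1.2}$$

### 1.2 Methods of proving convergence

**Thresholding methods.** Beck and Eldar [3] introduced the notion of stationarity used here. For least squares with an $s$-regular matrix, they proved that iterative hard thresholding converges by using the finiteness of the set of possible limits. Foucart [4] also used finiteness for hard thresholding pursuit, whose iterates are exact minimizers on coordinate subspaces.

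**Newton-type methods.** The proof in [1] obtains descent by tracking the indices that enter and leave the support and estimating blocks of the Hessian. It then extracts an accumulation point, shows that it is stationary and isolated, and applies a lemma of Moré and Sorensen [5]. For the unit step it appeals to a theorem of Facchinei [6].

The closest relative of NSLR is Newton hard-thresholding pursuit [7], which uses the same direction with a gradient safeguard. An $\ell_0$-regularized counterpart is given in [8]. Zhou [9] noted the technicality of the analysis in [7] and designed a different algorithm, in which a projected gradient step supplies the descent. Its analysis also passes through isolated accumulation points. A Bregman extension appears in [10].

### 1.3 Our contributions

**C1)** We derive the theorem from two short lemmas. Lemma 3.2 obtains descent from a single projection inequality, with no tracking of entering or leaving indices. Lemma 3.3 obtains both a global error bound and the quadratic estimate from a single orthogonality relation. We use no accumulation points, neither [5] nor [6], and no lemma of [1].

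**C2)** The proof covers every $\mu\in(0,1/2]$ and every $0<\tau\le c\lambda/(4L^2)$. This bound exceeds $\overline\tau$ by the factor $L/\lambda$.

**C3)** We determine which parts of (A)–(C) are true. Assertion (A) and the first case of (B) hold as printed. The second case of (B) holds only with $\subseteq$, which is what the argument in [1] shows and what [9] states for its own method. Assertion (C) holds for every $\mu<1/2$. For $\mu=1/2$ and large $k$, (1.2) holds exactly when the unit step is accepted, and Example 4.1 shows that this may never happen.

Several ingredients are borrowed. The projection inequality is the standard one for hard thresholding, the use of finiteness follows [3, 4], and the step-size interval in Lemma 3.2 comes from [1]. The averaged Hessian and the condition $\mu<1/2$ are classical in the theory of Newton's method [6, 11], and that condition is also imposed in [8]. The main simplification is to apply finiteness to an auxiliary sequence of exact minimizers, which the algorithm never computes.

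### 1.4 Organization and notation

Section 2 collects elementary facts about (1.1). Section 3 states the algorithm and proves the theorem. Section 4 shows that the corrections are necessary, and Section 5 concludes.

Let $X:=(x_1,\dots,x_n)^T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|z\|_0:=|\operatorname{supp}(z)|$. For $\alpha\subseteq\{1,\dots,p\}$, write $\overline\alpha$ for its complement and $\mathbb R^\alpha$ for the subspace of vectors supported in $\alpha$. The vector $z_\alpha\in\mathbb R^p$ is obtained from $z$ by setting the entries outside $\alpha$ to zero.

## 2. Optimality

The analysis uses only the following properties of $f$. Put $\lambda_{\rm x}:=\|X\|^2/(4n)$ and $L:=\lambda+\lambda_{\rm x}$. Let $M$ be any number with $M\ge\lambda_{\rm x}\max_i\|x_i\|$, for instance the constant $12\lambda_{\rm x}\max_i\|x_i\|_1$ of [1].

**Proposition 2.1.** *We have $f\ge0$ and $\lambda I\preceq\nabla^2f\preceq LI$, and $\nabla^2f$ is $M$-Lipschitz.*

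**Proof.** The function $\psi(t):=\ln(1+e^t)$ satisfies $\psi(t)\ge\max\{0,t\}$, so $f\geq0$. Moreover, $\psi''=\psi'(1-\psi')\in(0,1/4]$ and $|\psi'''|=\psi''|1-2\psi'|\le1/4$. The other claims now follow from

$$\nabla^2f(z)=\lambda I+\tfrac1nX^T\operatorname{diag}\big(\psi''(\langle x_i,z\rangle)\big)X.\qquad\square$$

Taylor's formula and the trapezoidal rule therefore give

$$f(z+h)-f(z)\le\langle\nabla f(z),h\rangle+\tfrac L2\|h\|^2,\tag{2.1}$$

$$f(z+h)-f(z)\le\tfrac12\langle\nabla f(z)+\nabla f(z+h),h\rangle+\tfrac M{12}\|h\|^3.\tag{2.2}$$

For (2.2), put $\phi(t):=f(z+th)$. Integration by parts shows that the error of the rule is $\int_0^1(\frac12-t)\big(\phi''(t)-\phi''(\frac12)\big)\,dt$, which is at most $M\|h\|^3/12$.

Let $\Pi_s(w)$ be the set of feasible points of (1.1) nearest to $w$, and let

$$\Sigma_s(w):=\{\alpha:\ |\alpha|=s,\ |w_i|\ge|w_j|\text{ for all }i\in\alpha,\ j\in\overline\alpha\}.$$

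Then $w_\alpha\in\Pi_s(w)$ whenever $\alpha\in\Sigma_s(w)$.

**Definition 2.2** ([3]). For $\tau>0$, a point $z$ is *$\tau$-stationary* if $z\in\Pi_s(z-\tau\nabla f(z))$.

By strong convexity, $f$ has a unique minimizer $u(\alpha)$ on each subspace $\mathbb R^\alpha$. It satisfies

$$u(\alpha)\in\mathbb R^\alpha,\qquad\big(\nabla f(u(\alpha))\big)_\alpha=0.\tag{2.3}$$

**Lemma 2.3.** *If $z=u(\alpha)$ and $\alpha\in\Sigma_s(z-\tau\nabla f(z))$, then $z$ is $\tau$-stationary and is a strict local minimizer of (1.1).*

**Proof.** Put $w:=z-\tau\nabla f(z)$. By (2.3), $z=w_\alpha\in\Pi_s(w)$. If $\|z\|_0=s$, all feasible points near $z$ lie in $\mathbb R^\alpha$, where $z$ is the unique minimizer. Otherwise $w$ has a zero entry in $\alpha$, which forces $w_{\overline\alpha}=0$. Then $w=z$, so $\nabla f(z)=0$ and $z$ is the unique global minimizer. $\square$

## 3. Convergence Analysis

### 3.1 The framework

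Write $g^k:=\nabla f(z^k)$ and $H^k:=\nabla^2f(z^k)$.

> **Algorithm 1 (NSLR).** Choose a feasible $z^0$, $\tau>0$, $c\in(0,1)$ and $\mu\in(0,1/2]$. For $k=0,1,\dots$:
>
> 1. Choose any $\alpha_k\in\Sigma_s(z^k-\tau g^k)$.
> 2. Compute $d^k$ from
> $$(g^k+H^kd^k)_{\alpha_k}=0,\qquad z^k+d^k\in\mathbb R^{\alpha_k}.\tag{3.1}$$
> 3. With $z^k(\sigma):=(z^k+\sigma d^k)_{\alpha_k}$, let $\sigma_k$ be the largest $\sigma\in\{1,c,c^2,\dots\}$ such that
> $$f(z^k(\sigma))\le f(z^k)+\mu\sigma\langle g^k,d^k\rangle.\tag{3.2}$$
> 4. Set $z^{k+1}:=z^k(\sigma_k)$.

**Remark 3.1.** The method of [1] is the case $\mu=1/2$. System (3.1) has a unique solution because $H^k$ is positive definite. Every iterate is feasible, since $z^{k+1}\in\mathbb R^{\alpha_k}$. For the same reason, a sequence generated from an infeasible start is covered by discarding its first term.

### 3.2 Global and quadratic convergence

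From now on put $\overline\sigma:=\lambda/(2L)\le1/2$ and assume

$$0<\tau\le c\lambda/(4L^2),\qquad\text{that is,}\qquad 0<\tau L\le c\overline\sigma/2.\tag{3.3}$$

We omit the index $k$ when discussing a single iteration.

**Lemma 3.2 (Descent property).** *The line search terminates with $\sigma_k\ge c\overline\sigma$, and $\langle g^k,d^k\rangle\le-(\lambda/2)\|d^k\|^2$.*

**Proof.** Put $v:=d_{\overline\alpha}=-z_{\overline\alpha}$, $w:=Hd$ and $D:=\langle d,Hd\rangle$. By (3.1) and Proposition 2.1,

$$w_\alpha=-g_\alpha,\qquad\lambda\|d\|^2\le D,\qquad\|w\|^2\le LD.$$

The point $z-\tau g$ is at least as close to its projection $(z-\tau g)_\alpha$ as to the feasible point $z$. Hence $\|v+\tau g_{\overline\alpha}\|^2\le\|\tau g\|^2$, which expands to

$$2\langle g,v\rangle\le\tau\|w_\alpha\|^2-\|v\|^2/\tau.\tag{3.4}$$

Add Young's inequality $2\langle w,v\rangle\le\tau\|w_{\overline\alpha}\|^2+\|v\|^2/\tau$. Since $g+w$ vanishes on $\alpha$, we get

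$$\langle g,d\rangle+D=\langle g+w,v\rangle\le(\tau/2)\|w\|^2\le(\tau L/2)D.\tag{3.5}$$

As $\tau L\le1$, this gives $\langle g,d\rangle\le-D/2\le-(\lambda/2)\|d\|^2$.

Now let $\sigma\in[c\overline\sigma,\overline\sigma]$. Apply (2.1) to $z(\sigma)-z=\sigma d_\alpha+v=\sigma d+(1-\sigma)v$, and then use (3.4) and (3.5):

$$\begin{aligned}
2f(z(\sigma))-2f(z)-\sigma\langle g,d\rangle
&\le\sigma\langle g,d\rangle+2(1-\sigma)\langle g,v\rangle+L\sigma^2\|d\|^2+L\|v\|^2\\
&\le\big(\tau L+\sigma^2L/\lambda-\sigma\big)D+(\tau L+\sigma-1)\|v\|^2/\tau .
\end{aligned}$$

Both terms are nonpositive, because $\tau L\le\sigma/2$, $\sigma L/\lambda\le1/2$ and $\sigma\le1/2$. Thus (3.2) holds for $\mu=1/2$, and hence for every smaller $\mu$. The interval $[c\overline\sigma,\overline\sigma]$ contains a power of $c$, so $\sigma_k\ge c\overline\sigma$. $\square$

Next we compare each iterate with the exact minimizer on its selected index set. Define

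$$u^k:=u(\alpha_k),\qquad e^k:=z^k-u^k.$$

**Lemma 3.3 (Error bounds).** *For every $k$,*

$$\|e^k\|\le\frac L\lambda\|d^k\|,\qquad\|e^k+d^k\|\le\frac M{2\lambda}\|e^k\|^2.\tag{3.6}$$

**Proof.** Let $G:=\int_0^1\nabla^2f(u+te)\,dt$, so that $Ge=g-\nabla f(u)$. By (2.3) and (3.1), the vector $r:=e+d$ lies in $\mathbb R^\alpha$, while $Ge+Hd$ vanishes on $\alpha$. Hence $\langle r,Ge+Hd\rangle=0$. Substituting first $e=r-d$ and then $d=r-e$ gives

$$\langle r,Gr\rangle=\langle r,(G-H)d\rangle,\qquad\langle r,Hr\rangle=\langle r,(H-G)e\rangle.$$

By Proposition 2.1, both left sides are at least $\lambda\|r\|^2$, and

$$\|G-H\|\le L-\lambda,\qquad\|G-H\|\le\int_0^1M(1-t)\|e\|\,dt=\frac M2\|e\|.$$

The first identity yields $\lambda\|r\|\le(L-\lambda)\|d\|$, so $\|e\|\le\|r\|+\|d\|\le(L/\lambda)\|d\|$. The second yields $\lambda\|r\|\le(M/2)\|e\|^2$. $\square$

**Theorem 3.4 (Global and quadratic convergence).** *Let $\{z^k\}$ be generated by Algorithm 1, with $\mu\in(0,1/2]$ and $\tau$ as in (3.3).*

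*i) The whole sequence converges to a $\tau$-stationary point $z^*$, which is a strict local minimizer of (1.1).*

*ii) For large $k$, $\operatorname{supp}(z^*)\subseteq\operatorname{supp}(z^k)\cap\alpha_k$. If $\|z^*\|_0=s$, then $\operatorname{supp}(z^*)=\operatorname{supp}(z^k)=\alpha_k$ for large $k$.*

*iii) For large $k$,*

$$\|z^{k+1}-z^*\|\le(1-\sigma_k)\|z^k-z^*\|+\sigma_k\frac M{2\lambda}\|z^k-z^*\|^2.\tag{3.7}$$

*In particular, the convergence is at least Q-linear, and (1.2) holds at every large $k$ with $\sigma_k=1$.*

*iv) If $\mu<1/2$, then $\sigma_k=1$ for all large $k$. Hence (1.2) holds for all large $k$.*

**Proof.** i) By (3.2) and Lemma 3.2,

$$f(z^{k+1})\le f(z^k)-\tfrac12\mu c\overline\sigma\lambda\|d^k\|^2.$$

Since $f\ge0$, we get $d^k\to0$, and then $e^k\to0$ by (3.6). Also $\|z^{k+1}-z^k\|=\|\sigma_kd^k_{\alpha_k}+d^k_{\overline\alpha_k}\|\le\|d^k\|$, so

$$\|u^{k+1}-u^k\|\le\|e^{k+1}\|+\|d^k\|+\|e^k\|\to0.$$

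There are only finitely many points $u(\alpha)$. Therefore $\{u^k\}$ is eventually constant, say

$$u^k=z^*\quad\text{for all large }k,\tag{3.8}$$

and $z^k=u^k+e^k\to z^*$.

Take a set $\alpha$ that is selected infinitely often. Then $z^*=u(\alpha)$, and passing to the limit in the inequalities defining $\Sigma_s$ gives $\alpha\in\Sigma_s(z^*-\tau\nabla f(z^*))$. Lemma 2.3 now applies.

ii) For large $k$, the set $\operatorname{supp}(z^*)$ lies in $\alpha_k$ by (3.8), and in $\operatorname{supp}(z^k)$ because $z^k\to z^*$. Both containing sets have at most $s$ elements, so equality holds if $\|z^*\|_0=s$.

iii) For large $k$, (3.8) gives $e^k=z^k-z^*$ and

$$z^{k+1}-z^*=(e^k+\sigma_kd^k)_{\alpha_k}=(1-\sigma_k)e^k_{\alpha_k}+\sigma_k(e^k+d^k).\tag{3.9}$$

Now (3.6) gives (3.7). The linear rate follows from $\sigma_k\ge c\overline\sigma$.

iv) Let $k$ be large. By (2.3) and (3.8), $\nabla f(z^*)$ vanishes on $\alpha_{k-1}\cup\alpha_k$. This set contains the supports of $z^k$ and $z^k+d^k$, and hence that of $d^k$. Using both bounds in (3.6), we obtain

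$$\langle\nabla f(z+d),d\rangle=\langle\nabla f(z+d)-\nabla f(z^*),d\rangle\le L\|e+d\|\,\|d\|\le\frac{ML^3}{2\lambda^3}\|d\|^3.$$

Put $K:=M/12+ML^3/(4\lambda^3)$. Since $z(1)=z+d$, inequality (2.2) and Lemma 3.2 give

$$f(z(1))-f(z)-\mu\langle g,d\rangle\le\big(\tfrac12-\mu\big)\langle g,d\rangle+K\|d\|^3\le\Big(K\|d\|-\big(\tfrac12-\mu\big)\tfrac\lambda2\Big)\|d\|^2.$$

Because $d^k\to0$ and $\mu<1/2$, the right side is eventually nonpositive. The unit step then satisfies (3.2). $\square$

## 4. Sharpness

### 4.1 A test example

The following instance satisfies the hypotheses of [1, Theorem 3.4] whenever $\tau<\overline\tau$.

**Example 4.1.** Take $n=p=2$, $s=1$, $\lambda=1$, $x_1=x_2=(1,0)^T$, $y_1=1$ and $y_2\in\{0,1\}$. Then $L=5/4$. Run Algorithm 1 from $z^0=(1,0)^T$ with $c=1/2$ and any $\tau$ satisfying (3.3).

a) If $\mu=1/2$, the unit step is never accepted, and $\|z^{k+1}-z^*\|\ge\frac38\|z^k-z^*\|>0$ for all $k$. Thus (C) fails. For $y_2=1$ this happens with $\|z^*\|_0=s$.

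b) If $y_2=0$, then for every $\mu\in(0,1/2]$ we have $z^*=0$, but $\operatorname{supp}(z^k)\cap\alpha_k=\{1\}$ for all $k$. Thus the equality in the second case of (B) fails.

**Proof.** Here $f(z)=\varphi(z_1)+z_2^2/2$, where

$$\varphi(t)=\ln(1+e^t)-\frac{1+y_2}2\,t+\frac{t^2}2,\qquad\varphi''(t)=1+\frac1{4\cosh^2(t/2)}\in\big(1,\tfrac54\big].$$

The function $\varphi''$ is strictly decreasing in $|t|$. Since $\varphi'(0)=-y_2/2$ and $\varphi'(1)>0$, the minimizer $t^*$ of $\varphi$ is $0$ if $y_2=0$ and lies in $(0,1)$ if $y_2=1$.

Suppose $z^k=(t,0)^T$ with $t>t^*$. Then $\varphi'(t)=\varphi''(\xi)(t-t^*)$ for some $\xi\in(t^*,t)$. It follows that $0<\tau\varphi'(t)\le\tau Lt<t$, so $\alpha_k=\{1\}$. Consequently $d^k=(\delta,0)^T$ and $z^{k+1}=(t^+,0)^T$, where

$$\delta=-\theta(t-t^*),\qquad t^+-t^*=(1-\sigma_k\theta)(t-t^*),\qquad\theta:=\frac{\varphi''(\xi)}{\varphi''(t)}\in\big(1,\tfrac54\big).\tag{4.1}$$

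a) By (4.1), $-t<t+\delta<t$, so $\varphi''>\varphi''(t)$ on $(t+\delta,t)$. Taylor's formula and $\varphi''(t)\delta=-\varphi'(t)$ give

$$\varphi(t+\delta)>\varphi(t)+\varphi'(t)\delta+\tfrac12\varphi''(t)\delta^2=\varphi(t)+\tfrac12\varphi'(t)\delta.$$

The unit step is therefore rejected. Hence $\sigma_k\le1/2$ and $t^+-t^*\ge\frac38(t-t^*)>0$. By induction this holds at every iteration, and $z^*=(t^*,0)^T$ by (3.8).

b) Now $\varphi$ is even and $t^*=0$, so $\alpha_k=\{1\}$ and (4.1) hold for every $t\ne0$. The product $\sigma_k\theta$ exceeds $1$ if $\sigma_k=1$ and is below $5/8$ otherwise. Hence $t^+\ne0$. By induction, $\operatorname{supp}(z^k)=\alpha_k=\{1\}$ for all $k$, while $z^*=0$ by (3.8). $\square$

### 4.2 The role of the unit step

For the original constant $\mu=1/2$, Theorem 3.4 gives (1.2) at every sufficiently late iteration at which (1.2) is true.

**Proposition 4.2.** *Under the assumptions of Theorem 3.4 and for large $k$, inequality (1.2) holds if and only if $\sigma_k=1$.*

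**Proof.** Sufficiency follows from (3.7). Conversely, let $k$ be large and $\sigma_k\le c$. Then $e\ne0$, since otherwise (3.6) would give $d=0$ and the unit step would be accepted.

As in the proof of Theorem 3.4 iv), $\nabla f(z^*)$ vanishes on $\alpha$ and on the support of $v=d_{\overline\alpha}=-e_{\overline\alpha}$. Since $\|g-\nabla f(z^*)\|\le L\|e\|$ and $\tau L\le1/4$, inequality (3.4) gives

$$\|e_{\overline\alpha}\|^2\le\tau^2\|g_\alpha\|^2-2\tau\langle g,v\rangle\le(\tau^2L^2+2\tau L)\|e\|^2\le\tfrac9{16}\|e\|^2.$$

Hence $\|e_\alpha\|\ge\|e\|/2$. By (3.9) and (3.6),

$$\|z^{k+1}-z^*\|\ge\frac{1-c}2\|e\|-\frac M{2\lambda}\|e\|^2>\frac M{2\lambda}\|e\|^2,$$

where the last inequality holds for large $k$ because $e^k\to0$. $\square$

## 5. Conclusion

The convergence of NSLR rests on one observation. The Newton direction bounds the distance to the exact minimizer on the selected index set, so descent forces these finitely many minimizers to become constant. The printed theorem needs an inclusion in place of one equality, and an Armijo constant below $1/2$ for its quadratic rate.

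The proof uses only Proposition 2.1. It therefore applies to every strongly convex objective with Lipschitz gradient and Lipschitz Hessian, after adding a constant to make the objective nonnegative. For this class it confirms the extension suggested at the end of [1].
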